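\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\Robl}{R_{\mathrm{obl}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Worst-Case Estimation from Adaptively Collected Data:\\ Reduction to Oblivious Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean estimation for worst-case bounded data collected through a known sampling protocol. A sampler is \emph{adaptive} if its choices may depend on the values seen so far, and \emph{oblivious} otherwise. Without randomness, a classical theorem of Smolyak and Bakhvalov says that adaptivity is useless. We determine how much it can help once randomness is allowed. For every protocol with a prescribed target, an adaptive procedure with mean squared error $\eps$ can be replaced by an oblivious sampler and a weighted sum of the observations, with mean squared error $(1+o(1))\,\eps\ln(1/\eps)$. This is sharp, including the leading constant: two rounds of adaptive sampling can gain the factor $(1-o(1))\ln(1/\eps)$ over every oblivious procedure, linear or not. On a population of size $n$ the gain never exceeds $(2+o(1))\ln n$, even if the sampler selects its own target. It can be of order $\ln n/(\ln\ln n)^2$ when the target is simply the population mean.
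\end{abstract}

\section{Introduction}

\paragraph{Problem setup.}
Each member of a population $[n]$ holds a value $x_i\in[-1,1]$, on which we make no distributional assumption. A sampler observes some of the values and must estimate the mean of a target set. What it may observe is governed by a known \emph{protocol}, which can include budgets, network constraints, chronological constraints and random events such as non-response. The \emph{risk} of a procedure is its expected squared error on the worst data $x$. We compare three minimax risks,
\[
\Rad\le\Robl\le\Rlin .
\]
The first allows every procedure. The second requires that sampling decisions ignore the observed values. The third also requires the estimate to be a weighted sum of the observations, with weights that do not depend on the values.

\paragraph{Prior work and motivations.}
Chen, Valiant and Valiant \cite{CVV} introduced this notion of risk for a sample and a target drawn from a known joint distribution. Their model covers importance sampling, snowball sampling and selective prediction \cite{Drucker,QV}. They showed how to compute a nearly best weighted sum by semidefinite programming, and Brown-Cohen \cite{BrownCohen} gave faster algorithms. Closely related minimax problems arise for experiments on networks \cite{KHS,KA}. In the model of \cite{CVV}, the law of the sample does not depend on the values. Many practical designs do look at the values, for example pilot studies and adaptive cluster sampling \cite{Thompson}. One would like to know how much is lost by excluding them.

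This is an instance of the \emph{adaption problem} of information-based complexity. For deterministic estimation of a linear functional on a symmetric convex set, oblivious linear methods are optimal \cite{Bakhvalov}. Adaptivity is also useless on average under a Gaussian prior \cite{WW}. Novak \cite{Novak} asked whether it helps randomized methods for linear problems. Heinrich \cite{Heinrich24} showed that it does for mean estimation on certain mixed-norm balls, and Krieg, Novak and Ullrich \cite{KNU} give general bounds and further references. These results concern a budget on the number of measurements, and Heinrich's separation uses data whose magnitude can be concentrated on a small part of the population. They leave open the case of uniformly bounded data under general sampling constraints.

\paragraph{Contributions.}
We settle this case. Say that the target is \emph{prescribed} if it is fixed, or drawn at random and announced, before sampling starts. Our main result gives the exact asymptotic value of adaptivity.

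\begin{theorem}\label{thm:main}
As $\eps\to0$,
\[
\sup_{\Rad\le\eps}\Robl=(1+o(1))\,\eps\ln\frac1\eps
\qquad\text{and}\qquad
\sup_{\Rad\le\eps}\Rlin=(1+o(1))\,\eps\ln\frac1\eps ,
\]
where the suprema range over all finite populations and all protocols with a prescribed target.
\end{theorem}

\noindent
Thus adaptivity never makes consistent estimation possible where it was impossible, and never improves the exponent of a polynomial rate. Its gain is nevertheless unbounded. The lower bound is attained by stratified cluster sampling with a single pilot round, where the target is the mean of a random set. The second theorem bounds the gain in terms of the population size, and shows that it remains unbounded for a fixed target.

\begin{theorem}\label{thm:size}
Every protocol on $n$ individuals, with a prescribed target or not, satisfies $\Rlin\le(2+o(1))\ln n\cdot\Rad$, where $o(1)$ depends only on $n$. Conversely, there is $c>0$ such that, for infinitely many $n$, some protocol with no random events and with the population mean as its target satisfies
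\[
\Robl\ge\frac{c\ln n}{(\ln\ln n)^2}\,\Rad>0 .
\]
\end{theorem}

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} defines the model and explains the ideas. Section~\ref{sec:reduction} proves both upper bounds. Section~\ref{sec:sharp} proves the lower bound of Theorem~\ref{thm:main}, and Section~\ref{sec:mean} proves that of Theorem~\ref{thm:size}.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$ and $x_A=(x_i)_{i\in A}$. The letter $N$ denotes a standard Gaussian variable. For $\ell>0$ we will use the usual bounds
\begin{equation}\label{eq:tails}
\Pb(|N|>\ell)\le \ell^{-1}e^{-\ell^2/2},\qquad \E(|N|-\ell)_+\le \ell^{-2}e^{-\ell^2/2}.
\end{equation}

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Formal Setup}

\paragraph{Protocols.}
A protocol on $[n]$ is a finite rooted tree. Each internal node belongs either to the sampler or to nature, and each node of nature carries a probability distribution on its children. Every node $w$ carries the set $A_w\subset[n]$ of individuals sampled so far, and these sets are nondecreasing along each path. Every leaf $z$ carries a \emph{target} $b_z\in\R^n$ with $\|b_z\|_1\le1$. The mean of a set $B$ corresponds to $b_z=\one_B/|B|$.

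The target is \emph{prescribed} if the root belongs to nature and its move determines $b_z$. This includes fixed targets, since the root may have a single child. The model of \cite{CVV} is the case where the whole tree is one move of nature.

\paragraph{Procedures and risk.}
The data $x\in[-1,1]^n$ is fixed first, and play starts at the root. Nature's moves are drawn independently of each other and of the sampler's private random seed. At one of its nodes $w$, the sampler chooses a child as a measurable function of $w$, $x_{A_w}$ and the seed. At the final leaf $z$, it outputs an estimate $f$ as a measurable function of $z$, $x_{A_z}$ and the seed. The risk of this procedure is
\[
\sup_{x\in[-1,1]^n}\E\big(f-\ip{b_z}{x}\big)^2,
\]
and $\Rad$ is the infimum of the risk over all procedures.

\paragraph{Oblivious procedures.}
A sampling rule is \emph{oblivious} if its moves depend only on the current node and the seed. It may therefore still react to nature. We let $\Robl$ be the infimum of the risk over procedures with an oblivious sampling rule and an arbitrary estimate. Following \cite{CVV}, we call such a procedure \emph{semilinear} if $f=\ip{a}{x}$, where $a$ is supported on $A_z$ and depends only on $z$ and the seed. The infimum over these procedures is $\Rlin$.

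\subsection{Comparing bounded data to binary and vector data}

We record two comparisons, whose short proofs are in the appendix. The first shows that our results are unchanged if adaptive procedures only have to handle binary data.

\begin{proposition}\label{prop:binary}
If some procedure has expected squared error at most $\eps$ on every $x\in\{-1,1\}^n$, then some procedure has risk at most $\eps$ on $[-1,1]^n$.
\end{proposition}

The second concerns vector data. Given $v_1,\dots,v_n$ in the unit ball of $\R^n$ and a leaf $z$, let
\begin{equation}\label{eq:sigma}
\theta_z=\sum_i b_{z,i}v_i,\qquad S_z=\mathrm{span}\{v_i:i\in A_z\},\qquad \sigma_z=\dist(\theta_z,S_z).
\end{equation}
The next lemma is the minimax argument of \cite{CVV}, with the choice of the sampling rule included.

\begin{lemma}\label{lem:dual}
Suppose that for all $v_1,\dots,v_n$ in the unit ball of $\R^n$, some oblivious sampling rule satisfies $\E\sigma_z^2\le r$. Then $\Rlin\le r$.
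\end{lemma}

\subsection{The adaption problem for bounded data}

In the present model, Novak's question takes the following form.

\paragraph{Question.}
\emph{Is $\Robl\le C\,\Rad$ for a universal constant $C$? If not, how large can $\Robl$ be in terms of $\Rad$?}

\paragraph{Remarks on the question.}
To apply Lemma~\ref{lem:dual}, we run the adaptive procedure on a random scalar image of the vectors $v_i$ and integrate its guarantee by Fubini's theorem. Blanchard and Cosson \cite{BC} use this device, with random binary images of the labels, to reduce countable classification to binary classification. Here the images are simulated by the sampler, so the resulting sampling rule is oblivious. Gaussian images are convenient because their conditional variances do not depend on the observed values, but they must be truncated. Truncated Gaussian priors are standard in lower bounds for Monte Carlo methods \cite{Heinrich92}. To obtain the right constant we truncate smoothly, as in the van Trees inequality \cite{GL}.

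One might expect the cost of truncation to be an artifact. Indeed, there are bounded martingales whose conditional variances do not depend on the past, and they give sharp lower bounds against adaptive forecasters in selective prediction \cite{QV,LQ}. These martingales rely on rare large jumps. We build a protocol in which every data set generates a martingale with nearly Gaussian increments. If such a martingale had a large conditional variance everywhere, one could steer it out of $[-1,1]$, in the manner of a density increment argument \cite{Roth}. Bounded data must therefore be unusually homogeneous somewhere. A pilot sample can find this place, while an oblivious sampler cannot.

\section{Reduction of adaptive sampling to oblivious sampling}\label{sec:reduction}

We start with a one-dimensional inequality.

\begin{lemma}\label{lem:cutoff}
Let $\psi:\R\to[0,1]$ be $\lambda$-Lipschitz. For every $c\in\R$,
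\[
\E\,\psi(N)^2\le(1+4\lambda^2)\,\E\big[(N-c)^2\,\one_{\psi(N)>0}\big].
\]
\end{lemma}

\begin{proof}
Let $u=\psi^2$ and $\xi=Nu(N)-u'(N)$. We apply the identity $\E[Nh(N)]=\E h'(N)$ to $h(t)=(t-c)u(t)$ and to $h(t)=tu(t)^2$. This gives
\[
\E[(N-c)\xi]=\E u(N),\qquad \E\xi^2=\E u(N)^2+\E u'(N)^2\le(1+4\lambda^2)\,\E u(N),
\]
where we used $u^2\le u$ and $(u')^2\le4\lambda^2u$. Since $\xi=0$ almost surely on the event $\psi(N)=0$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:reduction}
Suppose that some procedure has risk at most $\eps>0$, and let $\Delta>0$.
\begin{enumerate}
\item[(i)] If the target is prescribed and $\eps<1/e$, then with $\ell=\sqrt{\ln(1/\eps)}$,
\[
\Rlin\le\frac{1+4\Delta^{-2}}{1-\ell^{-2}}\,(\ell+\Delta+1)^2\,\eps .
\]
\item[(ii)] For any protocol with $n\ge2$, and with $\ell=\sqrt{2\ln n}$,
\[
\Rlin\le\frac{1+4\Delta^{-2}}{1-\ell^{-1}}\,(\ell+\Delta)^2\,\eps .
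\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v_1,\dots,v_n$ in the unit ball and let $L=\ell+\Delta$. For $g\in\R^n$, define $x(g)\in[-1,1]^n$ by clipping each number $\ip{g}{v_i}/L$ to $[-1,1]$. Throughout the proof, $\E$ refers to the following experiment. The vector $g$ is standard Gaussian and independent of nature and of the seed. The given procedure is run on $x(g)$, reaches the leaf $z$ and outputs $f$. The risk bound holds for each $g$, so by Fubini's theorem
\begin{equation}\label{eq:fubini}
\E\big(f-\ip{b_z}{x(g)}\big)^2\le\eps .
\end{equation}

\emph{The cutoff.}
In case (i), let $b$ be the target announced by nature and set
\[
G=\Big\{g:\ \sum_i|b_i|\,\big(|\ip{g}{v_i}|-\ell\big)_+\le\sqrt\eps\Big\},\qquad \tau=\sqrt\eps,\qquad\beta=\ell^{-2}.
\]
In case (ii), set $G=\{g:\max_i|\ip{g}{v_i}|\le\ell\}$, $\tau=0$ and $\beta=\ell^{-1}$. In both cases $G$ has Gaussian measure at least $1-\beta$. This follows from \eqref{eq:tails}, with Markov's inequality in case (i) and a union bound in case (ii).

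Let $\psi(g)=(1-\dist(g,G)/\Delta)_+$. If $\psi(g)>0$, some $\tilde g\in G$ is within distance $\Delta$ of $g$. Then, for every $i$,
\[
|\ip{g}{v_i}-Lx_i(g)|=\big(|\ip{g}{v_i}|-L\big)_+\le\big(|\ip{\tilde g}{v_i}|-\ell\big)_+ .
\]
With the notation \eqref{eq:sigma}, it follows that
\begin{equation}\label{eq:clip}
\big|\ip{g}{\theta_z}-L\ip{b_z}{x(g)}\big|\le\tau\qquad\text{whenever }\psi(g)>0 .
\end{equation}

\emph{The oblivious rule.}
The new sampler draws $g$ with density proportional to $\psi^2$ with respect to the Gaussian measure. In case (i) it does so after the target is announced. It then makes the moves that the given procedure would make on the data $x(g)$. This rule never reads the true data. The normalizing constant of the density is at least $1-\beta$, so under this rule the mean of $\sigma_z^2$ is at most
\begin{equation}\label{eq:reweight}
\frac{\E[\psi(g)^2\sigma_z^2]}{1-\beta}.
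\end{equation}

\emph{Bounding its error.}
Condition on the seed and on nature's choice at each of its nodes. Then $\psi$ is fixed, and $z$ and $f$ are functions of $g$. Fix a leaf $\zeta$ with $\sigma_\zeta>0$. Let $e$ be the unit vector along the component of $\theta_\zeta$ orthogonal to $S_\zeta$. Write $g=g'+Ne$, where $g'$ is orthogonal to $e$ and independent of $N$.

Every decision on the path to $\zeta$ depends on $g$ only through the numbers $\ip{g}{v_i}=\ip{g'}{v_i}$ for $i\in A_\zeta$. Hence the event $\{z=\zeta\}$, and the value of $f$ on this event, are determined by $g'$. On this event we thus have $\ip{g}{\theta_\zeta}-Lf=\sigma_\zeta(N-c)$, where $c$ is a function of $g'$. The map $t\mapsto\psi(g'+te)$ is $\Delta^{-1}$-Lipschitz. Lemma~\ref{lem:cutoff}, applied conditionally on $g'$, gives
\[
\E\big[\one_{z=\zeta}\,\psi(g)^2\sigma_\zeta^2\big]\le(1+4\Delta^{-2})\,\E\big[\one_{z=\zeta}\,\one_{\psi(g)>0}\,(\ip{g}{\theta_\zeta}-Lf)^2\big].
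\]
This also holds trivially if $\sigma_\zeta=0$. We sum over $\zeta$ and remove the conditioning. By \eqref{eq:fubini}, \eqref{eq:clip} and Minkowski's inequality,
\[
\E[\psi(g)^2\sigma_z^2]\le(1+4\Delta^{-2})\,(L\sqrt\eps+\tau)^2 .
\]
Both claims now follow from \eqref{eq:reweight} and Lemma~\ref{lem:dual}.
\end{proof}

The two bounds are continuous in $\eps$, so they also hold under the assumption $\Rad\le\eps$. Taking $\Delta=\ell^{1/3}$ proves the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:size}.

\section{Optimality of the reduction}\label{sec:sharp}

We now prove the lower bound of Theorem~\ref{thm:main}. Let $T$ be a large integer and set
\[
K=T^4,\qquad t_k=\sin\frac{k\pi}{2(K+1)}\quad(0\le k\le K),\qquad \eta_k=t_{k+1}-t_k\quad(0\le k<K).
\]

\subsection{Bounded functions are somewhere homogeneous}

Let $\varphi:\R^d\to[-1,1]$ be measurable and let $g$ be a standard Gaussian vector in $\R^d$. For $w\in\R^d$, define
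\[
F_k(w)=\E\,\varphi\big(w+\sqrt{1-t_k}\,g\big),\qquad q_k(w)=\Var F_{k+1}\big(w+\sqrt{\eta_k}\,g\big).
\]
The times $t_k$ are chosen so that, if $\varphi$ is the sign of a linear form and $W\sim\mathcal N(0,t_kI_d)$, then $q_k(W)$ has mean $1/(K+1)\approx T^{-4}$ for every $k$. The next lemma says that for every $\varphi$, this variance is occasionally $T^2$ times smaller.

\begin{lemma}\label{lem:flat}
The following holds for all $T$ larger than an absolute constant, all $d$ and all $\varphi$. If $k$ is uniform on $\{0,\dots,K-1\}$ and $W\sim\mathcal N(0,t_kI_d)$ given $k$, then
\[
\Pb\Big(q_k(W)\le(1+T^{-1/2})\,T^{-6}\Big)\ge\exp\big(-T^2/2-2T^{3/2}\big).
\]
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $-\varphi$ does not change $q_k$, so we assume $F_0(0)\ge0$. Let $\rho_k^2=\eta_k/(1-t_k)$. With $j=K+1-k$ and $\alpha=\pi/(4(K+1))$, we have $1-t_k=2\sin^2(j\alpha)$. By concavity of the sine,
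\[
1-\rho_k^2=\frac{\sin^2((j-1)\alpha)}{\sin^2(j\alpha)}\ge\Big(1-\frac1j\Big)^2 .
\]
Hence $\rho_k^2\le2/j$, and $\sum_{k<K}\rho_k^2\le2\ln(K+1)$.

\emph{One step.}
Fix $k$ and $w$, and let $h(y)=\varphi(w+\sqrt{1-t_k}\,y)$. Then
\[
F_{k+1}(w+\sqrt{\eta_k}\,y)=\E\,h\Big(\rho_ky+\sqrt{1-\rho_k^2}\,g\Big).
\]
The Gaussian noise operator on the right multiplies the degree-$m$ Hermite component of $h$ by $\rho_k^m$ \cite[Chapter 11]{OD}. Since $\E h(g)=F_k(w)$ and $\E h(g)^2\le1$, we obtain
\begin{equation}\label{eq:step}
F_{k+1}(w+\sqrt{\eta_k}\,y)-F_k(w)=\gamma\ip{e}{y}+R(y).
\end{equation}
Here $\gamma\ge0$, $e=e_k(w)$ is a unit vector (the first basis vector if $\gamma=0$), and $R$ is orthogonal to all affine functions in Gaussian $L^2$, with $\E R(g)^2\le\rho_k^4$. In particular $\sqrt{q_k(w)}\le\gamma+\rho_k^2$.

Let $\delta=1/T$. With respect to the standard Gaussian measure, $\mathcal N(\delta e,I_d)$ has density $\exp(\delta\ip{e}{y}-\delta^2/2)$. The $L^2$ distance from this density to $1+\delta\ip{e}{y}$ is $(\exp(\delta^2)-1-\delta^2)^{1/2}\le\delta^2$. So if $y\sim\mathcal N(\delta e,I_d)$, the mean of \eqref{eq:step} is at least
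\begin{equation}\label{eq:drift}
\delta\gamma-\delta^2\rho_k^2\ \ge\ \delta\Big(\sqrt{q_k(w)}-2\rho_k^2\Big).
\end{equation}

\emph{Steering the walk.}
Let $W_0=0$ and $W_{k+1}=W_k+\sqrt{\eta_k}\,y_k$. Under $\Pb$ the $y_k$ are independent standard Gaussian vectors, so $W_k\sim\mathcal N(0,t_kI_d)$. Under a second measure $\Qb$, let $y_k$ have law $\mathcal N(\delta e_k(W_k),I_d)$ given the past. We always have $F_K(W_K)-F_0(0)\le1$. Summing \eqref{eq:drift} over $k$ therefore gives
\[
\frac1K\sum_{k<K}\E_\Qb\sqrt{q_k(W_k)}\le s,\qquad\text{where } s=\frac{T+4\ln(K+1)}{K}.
\]
Let $k$ be uniform and independent of the walk, and let $E$ be the event $\sqrt{q_k(W_k)}\le(1+1/T)s$. By Markov's inequality, $\Qb(E)\ge1/(T+1)$.

Under $\Qb$, the variables $\ip{e_m(W_m)}{y_m}-\delta$ for $m<K$ are independent standard Gaussians. Since $K\delta^2=T^2$, the log-likelihood ratio $\Lambda=\ln(d\Qb/d\Pb)$ has law $\mathcal N(T^2/2,T^2)$ under $\Qb$. It exceeds $T^2/2+T^{3/2}$ with probability at most $\exp(-T/2)$. Hence, for large $T$,
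\[
\Pb(E)=\E_\Qb[\exp(-\Lambda)\one_E]\ge\exp\Big(-\frac{T^2}2-T^{3/2}\Big)\Big(\frac1{T+1}-\exp\Big(-\frac T2\Big)\Big)\ge\exp\Big(-\frac{T^2}2-2T^{3/2}\Big).
\]
It remains to note that $(1+1/T)^2s^2=(1+O(T^{-1}\ln T))\,T^{-6}$.
\end{proof}

\subsection{A protocol attaining the bound}

The target will consist of $M$ strata. Each stratum has $D=2T^{17}+1$ clusters, and each cluster has $J=T^7$ individuals. The sampler may observe all clusters but one.

\begin{proposition}\label{prop:sharp}
Let $T$ be large enough and let $M$ be an integer with $T^2/2+3T^{3/2}\le\ln M\le T^2$. There is a protocol, whose prescribed target is the mean of a random set, such that
\[
\Rad\le\frac{(1+2T^{-1/2})\,T^{-6}}{(MD)^2}
\qquad\text{and}\qquad
\Robl\ge\frac{1-1/T}{(K+1)(MD)^2}.
\]
The first bound is achieved with two rounds of sampling.
\end{proposition}

\begin{proof}
\emph{The protocol.}
The population is a finite $(1/d)$-net $\Omega$ of the unit sphere of $\R^d$, where $d$ is chosen below. Fix a measurable map $p:\R^d\to\Omega$ with $\|p(u)-u/\|u\|\|\le1/d$ for $u\ne0$. For $s\in[M]$, $c\in[D]$ and $j\in[J]$, draw independently $k_s$ uniform on $\{0,\dots,K-1\}$ and standard Gaussian vectors $g_s,g_{sc},g_{scj}$. Set
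\begin{equation}\label{eq:table}
U_{scj}=\sqrt{t_{k_s}}\,g_s+\sqrt{\eta_{k_s}}\,g_{sc}+\sqrt{1-t_{k_s+1}}\,g_{scj}.
\end{equation}
The \emph{table} is the array of individuals $p(U_{scj})$.

Let $\Gamma$ be the correlation matrix indexed by the triples $(s,c,j)$ whose off-diagonal entries are $t_{k_s+1}$ within a cluster, $t_{k_s}$ between two clusters of stratum $s$, and $0$ between strata. For a correlation matrix $\Sigma$, let $\mu_\Sigma$ be the law of the signs of an $\mathcal N(0,\Sigma)$ vector. Call the draw \emph{regular} if the entries of the table are distinct and their Gram matrix $\Sigma$ satisfies
\[
d_{\mathrm{TV}}(\mu_\Sigma,\mu_\Gamma)\le\frac1{4T(K+1)} .
\]
By the law of large numbers, $\Sigma-\Gamma\to0$ in probability as $d\to\infty$. The map $\Sigma\mapsto\mu_\Sigma$ is continuous, $\Gamma$ takes finitely many values, and its off-diagonal entries are less than $1$. We can therefore fix $d$ so that the draw is regular with probability at least $1-1/T$.

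Nature draws the table conditionally on regularity and announces it. The target is the mean over the set $B$ of its entries. The sampler may then query members of $B$ one at a time, as long as some cluster remains untouched.

\emph{Oblivious procedures.}
Take the random data $x_u=\sign\ip{g}{u}$ for $u\in\Omega$, with $g$ an independent standard Gaussian vector. Condition on nature's draw and on the seed. This fixes an untouched cluster $(s,c)$. Since the sampling rule is oblivious, the values in the table still have law $\mu_\Sigma$. Reveal all values of the table outside this cluster. Estimating the target then amounts to estimating $Y/(MD)$, where $Y$ is the mean of the cluster.

We first compute under $\mu_\Gamma$, which is the law of the signs of \eqref{eq:table} in dimension one. Given $g_s$, the variable $Y$ is independent of the revealed values. So every estimate of $Y$ has mean squared error at least
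\[
\E\Var(Y\mid g_s)=\E Y^2-\E[YY'],
\]
where $Y'$ is the mean of another cluster in stratum $s$. By Sheppard's formula, the signs of two standard Gaussians with correlation $t$ have correlation $\frac2\pi\arcsin t$. Hence
\[
\E Y^2-\E[YY']\ge\frac2\pi\big(\arcsin t_{k_s+1}-\arcsin t_{k_s}\big)=\frac1{K+1}.
\]
We may assume that the estimate of $Y$ lies in $[-1,1]$, so that the loss is at most $4$. Passing from $\mu_\Gamma$ to $\mu_\Sigma$ then costs at most $1/(T(K+1))$. The worst-case error is at least the average error, and the bound on $\Robl$ follows.

\emph{An adaptive procedure.}
Let $Y_{sc}$ be the mean of cluster $(s,c)$. In the first round, observe all clusters with $c<D$ and compute
\[
\hat m_s=\frac1{D-1}\sum_{c<D}Y_{sc},\qquad
\hat\nu_s=\frac1{T^{17}}\sum_{i=1}^{T^{17}}\frac{(Y_{s,2i-1}-Y_{s,2i})^2}{2}.
\]
Let $\hat s$ minimize $\hat\nu_s$. In the second round, observe every remaining cluster except $(\hat s,D)$, and use $\hat m_{\hat s}$ in place of its mean. The squared error is $X/(MD)^2$, where $X=(\hat m_{\hat s}-Y_{\hat sD})^2\le4$.

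Fix the data $x$. The variable $X$ is defined for every table, and we first bound its mean without conditioning on regularity. Let $\varphi(u)=x_{p(u)}$ and $W_s=\sqrt{t_{k_s}}\,g_s$. Given all the pairs $(k_s,W_s)$, the $Y_{sc}$ are independent, with mean $m_s=F_{k_s}(W_s)$ and variance
\[
\nu_s\le q_{k_s}(W_s)+1/J .
\]
By Hoeffding's inequality, outside an event of probability $4M\exp(-T^3/2)$, we have $|\hat m_s-m_s|\le T^{-7}$ and $|\hat\nu_s-\nu_s|\le T^{-7}$ for all $s$. By Lemma~\ref{lem:flat} and the lower bound on $M$, outside an event of probability $\exp(-\exp(T^{3/2}))$, some stratum has $q_{k_s}(W_s)\le(1+T^{-1/2})T^{-6}$.

Condition on the pairs $(k_s,W_s)$ and on the $Y_{sc}$ with $c<D$. This determines $\hat s$ and both exceptional events. Outside these events, the conditional mean of $X$ is
\[
(\hat m_{\hat s}-m_{\hat s})^2+\nu_{\hat s}\le T^{-14}+\min_s\nu_s+2T^{-7}\le(1+T^{-1/2})T^{-6}+4T^{-7}.
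\]
Since $\ln M\le T^2$, we get $\E X\le(1+T^{-1/2}+5/T)\,T^{-6}$ for large $T$. Conditioning on regularity multiplies the mean of a nonnegative variable by at most $(1-1/T)^{-1}$. This proves the bound on $\Rad$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Robl\le\Rlin$, only the lower bound on $\Robl$ remains. Given a small $\eps$, let
\[
\lambda=\ln(1/\eps),\qquad T=\lfloor\lambda^{1/2}-4\lambda^{1/4}\rfloor,\qquad r=(1+2T^{-1/2})T^{-6},\qquad M=\big\lceil\sqrt{r/\eps}\,/D\big\rceil .
\]
Then $\ln M=\lambda/2-O(\ln\lambda)$, while $T^2=(1-o(1))\lambda$ and $T^2/2+3T^{3/2}\le\lambda/2-\lambda^{3/4}+8\lambda^{1/2}$. So Proposition~\ref{prop:sharp} applies. We have $(1-o(1))\,\eps\le r/(MD)^2\le\eps$. Therefore $\Rad\le\eps$ and $\Robl\ge(1-o(1))\,T^2\eps=(1-o(1))\,\eps\ln(1/\eps)$.
\end{proof}

The same example shows that Theorem~\ref{thm:main} needs a prescribed target. If the sampler may instead select any untouched cluster as its target, the two bounds of Proposition~\ref{prop:sharp} hold without the factor $(MD)^{-2}$. This gives $\Rad=O(T^{-6})$ and $\Robl=\Omega(T^{-4})$.

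\section{The power of adaptivity for the population mean}\label{sec:mean}

We now prove the lower bound of Theorem~\ref{thm:size}. With a fixed target, the data can be tailored to the strata, and the increments need not be nearly Gaussian. We use the following finite analogue of the level-one inequality for Boolean functions \cite[Chapter 5]{OD}. Its proof is in Appendix~\ref{app:signs}. Let $K$ be a large integer, and set $d=K^{11}$, $D=2dK$ and $\kappa=2\sqrt{\ln K+2}$.

\begin{lemma}\label{lem:signs}
There are $u_1,\dots,u_D\in\{-1,1\}^d$ with $\sum_cu_c=0$ such that, for all $h\in[0,1]^D$,
\[
\Big\|\frac1D\sum_ch_cu_c\Big\|\le\kappa\Big(\frac1D\sum_ch_c+\frac1K\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{The protocol.}
The population consists of the leaves of $D^{2K}$ complete $D$-ary trees of depth $K$, so $n=D^{3K}$. Consider an internal node $w$, an index $j\in[d]$ and a sign $\omega$. The \emph{half} $H(w,j,\omega)$ is the set of individuals below those children $c$ of $w$ with $u_c(j)=\omega$. We regard halves with different indices as distinct. Each half has size between $dK$ and $D^K/2$, and each individual lies in exactly $dK$ halves.

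A set $A$ is \emph{feasible} if there are halves $H_1,\dots,H_r$ in distinct trees such that
\[
S:=\sum_{l=1}^r|H_l|^2\ge D^{2K}\qquad\text{and}\qquad|A\cap H_l|\le d\quad\text{for all }l .
\]
Subsets of feasible sets are feasible. The sampler queries individuals one at a time and must keep its sample feasible. We work with the total $\sum_ix_i$, which multiplies all risks by $n^2$.

\emph{Oblivious procedures.}
Take an independent standard Gaussian $g_i$ for each individual and $g_H$ for each half. Let
\[
y_i=g_i+\frac1{\sqrt{dK}}\sum_{H\ni i}g_H,\qquad x_i=\sign y_i .
\]
Condition on the seed. This fixes a feasible sample $A$ and witnesses $H_1,\dots,H_r$. As in Rietz's analysis of Gaussian signs \cite{Rietz}, we test the error against a linear form, namely
\[
Z=\sum_l|H_l|\Big(g_{H_l}-\frac1{\sqrt{dK}}\sum_{i\in A\cap H_l}g_i\Big).
\]
We have $\Cov(Z,y_i)=|H_l|/\sqrt{dK}$ for $i\in H_l\setminus A$, and $\Cov(Z,y_i)=0$ for all other $i$. Hence $Z$ is independent of $x_A$, and so of the estimate $f$. Since $\Var y_i=2$, we have $\E[Zx_i]=\Cov(Z,y_i)/\sqrt\pi$. As $|H_l\setminus A|\ge|H_l|/2$, this gives
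\[
\E\Big[Z\Big(\sum_ix_i-f\Big)\Big]\ge\frac{S}{2\sqrt{\pi dK}} .
\]
Moreover $\E Z^2\le2S$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:meanlower}
n^2\Robl\ge\frac{D^{2K}}{8\pi dK}.
\end{equation}

\emph{An adaptive procedure.}
Let $m_w$ be the mean of the data below a node $w$. In each tree, start at the root and descend as follows. At $w$, draw $K^4$ children uniformly with replacement. Estimate $m_w$ and the mean of each drawn child, using $K^5$ independent uniform individuals for each estimate. If the estimate of some drawn child exceeds that of $w$ by at least $5/K$, and $w$ has depth less than $K-1$, move to that child. Otherwise stop. This uses at most $K(K^4+1)K^5\le d$ queries per tree.

Say that the descents \emph{fail} if one of the following happens at a visited node $w$ of some tree.
\begin{itemize}
\item An estimate is off by more than $1/K$. For each estimate, this has probability at most $2\exp(-K^3/2)$.
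\item More than a $1/K$ fraction of the children have mean above $m_w+7/K$, and none of them is drawn. This has probability at most $\exp(-K^3)$.
\end{itemize}
Since $\ln n=\Theta(K\ln K)$, a union bound shows that the failure probability is at most $n^{-3}$ for large $K$.

Suppose that the descents do not fail. Each move then increases $m_w$ by at least $3/K$. So each descent makes at most $2K/3<K-1$ moves, and stops because no drawn child passes the test. At the final node $w$, let $a_c=m_c-m_w\in[-2,2]$ for each child $c$. All drawn children have $a_c\le7/K$, so at most a $1/K$ fraction of all children have $a_c>7/K$. The average of $(a_c)_+$ is thus at most $9/K$. The same holds for $(-a_c)_+$, because the $a_c$ sum to zero. Applying Lemma~\ref{lem:signs} to $(a_c)_+/2$ and to $(-a_c)_+/2$ gives
\begin{equation}\label{eq:levelone}
\|\hat a\|\le\frac{22\kappa}{K},\qquad\text{where }\hat a=\frac1D\sum_ca_cu_c=\frac1D\sum_cm_cu_c .
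\end{equation}

After the descents, let $w_l$ be the final node in tree $l$. Set $H_l=H(w_l,j_l,\omega_l)$ with independent uniform $j_l$ and $\omega_l$. The size of $H_l$ depends only on $w_l$. Let $r$ be the least integer with $\sum_{l\le r}|H_l|^2\ge D^{2K}$. It exists since there are $D^{2K}$ trees, and the sum is then at most $2D^{2K}$. Query everyone outside $H_1,\dots,H_r$. The resulting sample is feasible, whether or not the descents fail. Estimate the total of $H_l$ by the total of the opposite half $H(w_l,j_l,-\omega_l)$.

The error in tree $l$ is $-2\omega_l|H_l|\,\hat a_l(j_l)$, where $\hat a_l$ is the vector $\hat a$ at $w_l$. Given the descents, these errors are independent and centered. By \eqref{eq:levelone}, and since the error on the total never exceeds $2n$,
\[
n^2\Rad\le 8D^{2K}\,\frac{(22\kappa/K)^2}{d}+\frac4n=O\Big(\frac{D^{2K}\ln K}{dK^2}\Big).
\]
Comparing with \eqref{eq:meanlower} gives $\Robl\ge\Omega(K/\ln K)\,\Rad$, and $K/\ln K=\Theta(\ln n/(\ln\ln n)^2)$. Finally, $\Rad>0$ by \eqref{eq:meanlower} and Theorem~\ref{thm:reduction}(ii).
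\end{proof}

\section{Conclusion}

For bounded worst-case data and a prescribed target, the largest factor that adaptive sampling can gain at risk $\eps$ is $(1+o(1))\ln(1/\eps)$. Two rounds can realize this gain, and oblivious semilinear procedures never lose more.

Two questions remain. First, the sharp example uses a random target in a very large population. For the population mean, and for the dependence on $n$, our bounds differ by a factor of order $(\ln\ln n)^2$, and we do not know which one is correct. Second, the reduction goes through a minimax theorem and makes no claim about running time. It would be useful to know for which succinctly described protocols the oblivious procedure can be found efficiently.

\appendix

\section{Proof of Proposition~\ref{prop:binary}}

Add independent uniform variables $r_1,\dots,r_n\in[-1,1]$ to the seed and let $\tilde x_i=\sign(x_i-r_i)$. The $\tilde x_i$ are independent signs with means $x_i$, and $\tilde x_i$ is known as soon as $x_i$ is observed. Run the given procedure on $\tilde x$. If it reaches the leaf $z$ and returns $\tilde f$, output
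\[
f=\tilde f+\sum_{i\in A_z}b_{z,i}(x_i-\tilde x_i).
\]
Condition on the original seed, on nature's choices, on $z$ and on $\tilde x_{A_z}$. Given the seed and nature's choices, whether a leaf $\zeta$ is reached depends only on $\tilde x_{A_\zeta}$. So each $\tilde x_i$ with $i\notin A_z$ still has conditional mean $x_i$. Hence $f-\ip{b_z}{x}$ is the conditional mean of $\tilde f-\ip{b_z}{\tilde x}$. By Jensen's inequality, $\E(f-\ip{b_z}{x})^2\le\E(\tilde f-\ip{b_z}{\tilde x})^2\le\eps$. \qed

\section{Proof of Lemma~\ref{lem:dual}}

To each oblivious semilinear procedure with bounded weights, associate the matrix $Q=\E[(a-b_z)(a-b_z)^\top]$. These matrices form a convex set $\mathcal Q$, because the seed can be used to choose between two procedures. Let $\mathcal V$ be the compact convex set of positive semidefinite $n\times n$ matrices with diagonal entries at most $1$. The expected squared error on data $x$ is $\mathrm{tr}(Qxx^\top)$, and $xx^\top\in\mathcal V$. The minimax theorem for a bilinear function on two convex sets, one of them compact \cite{Sion}, gives
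\[
\Rlin\le\inf_{Q\in\mathcal Q}\ \sup_{V\in\mathcal V}\mathrm{tr}(QV)=\sup_{V\in\mathcal V}\ \inf_{Q\in\mathcal Q}\mathrm{tr}(QV).
\]
Each $V\in\mathcal V$ is the Gram matrix of vectors $v_1,\dots,v_n$ in the unit ball, and $\mathrm{tr}(QV)=\E\|\sum_ia_iv_i-\theta_z\|^2$. Take the sampling rule provided for these vectors. At each leaf $z$, choose weights supported on $A_z$ such that $\sum_ia_iv_i$ is the projection of $\theta_z$ on $S_z$. Then $\mathrm{tr}(QV)=\E\sigma_z^2\le r$. \qed

\section{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

Draw $u_1,\dots,u_{dK}$ independently and uniformly from $\{-1,1\}^d$. Let $I\subset[dK]$ have at most $d$ elements. The coordinates of $\sum_{c\in I}u_c$ are independent. Each coordinate $\xi$ is a sum of at most $d$ independent signs, so $\E\exp(\xi^2/(4d))\le\sqrt2$. By Markov's inequality,
\[
\Pb\Big(\Big\|\sum_{c\in I}u_c\Big\|>\kappa d\Big)\le2^{d/2}\exp(-\kappa^2d/4)=\Big(\frac{\sqrt2}{e^2K}\Big)^d .
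\]
There are at most $(eK)^d$ such sets $I$. Hence there is a choice of the vectors for which all these sums have norm at most $\kappa d$.

Fix this choice and set $u_{dK+c}=-u_c$ for $c\in[dK]$, so that $\sum_{c\in[D]}u_c=0$. Any $I\subset[D]$ splits into at most $|I|/d+2$ sets of size at most $d$, each contained in $[dK]$ or in its complement. Thus $\|\sum_{c\in I}u_c\|\le\kappa(|I|+2d)$. Apply this to $I=\{c:h_c>t\}$, integrate over $t\in[0,1]$, and divide by $D=2dK$. \qed

\end{document}
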